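\documentclass[11pt]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.15in]{geometry}

\newcommand{\C}{\mathbb{C}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\fJ}{\mathfrak{J}}
\newcommand{\lmd}{\lambda}
\newcommand{\eps}{\epsilon}
\DeclareMathOperator{\ed}{ed}
\DeclareMathOperator{\codim}{codim}
\DeclareMathOperator{\trdeg}{trdeg}

\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{prop}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}

\begin{document}

\title{Essential Dimension of Polynomial Optimization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The optimizer of a generic polynomial optimization problem is obtained from a root of one univariate equation, whose degree was found by Nie and Ranestad. We ask how far Tschirnhaus transformations can lower the number of parameters in this equation. Fix the degrees of the objective and of the nonlinear active constraints, assume that the largest is $d\geq 3$, and let the number $n$ of variables be large. We prove that the least number of parameters is within $O(n^2)$ of the number of moduli of the problem, which has order $n^d$. The two numbers are equal when one degree exceeds all the others by at least two. This gives exact formulae for unconstrained optimization and for linear optimization over a hypersurface. For quadratically constrained quadratic programming with $3\leq m\leq n/2$ active constraints, the least number of parameters has order $mn^2$.
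\end{abstract}

\keywords{algebraic degree, essential dimension, polynomial optimization, degenerate critical point, quadratically constrained quadratic programming (QCQP), Tschirnhaus transformation}

\maketitle

\section{Introduction}

Let $f_0,\ldots,f_m$ be polynomials of degrees $d_0,\ldots,d_m$, and take the problem
\begin{equation}\label{POP}
\left\{\begin{array}{rl}
\underset{x\in\R^n}{\min} & f_0(x)\\
s.t. & f_i(x)=0,\quad i=1,\ldots,m.
\end{array}\right.
\end{equation}
Inequality constraints take this form once the active set is known. Linear constraints can be eliminated, so we assume $d_0\geq1$, $d_1,\ldots,d_m\geq2$ and $m<n$. For generic data, Nie and Ranestad \cite{NR} proved that every optimizer is a critical point, and that the number of complex critical points is
\begin{equation}\label{delta}
\delta=d_1\cdots d_m\sum_{i_0+\cdots+i_m=n-m}(d_0-1)^{i_0}\cdots(d_m-1)^{i_m}.
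\end{equation}
So \eqref{POP} is solved by a root of a univariate equation of degree $\delta$, with coefficients rational in the data. There are many such equations, one for each choice of the unknown. The least number of algebraically independent coefficients that one of them can have is the {\it essential dimension} of \eqref{POP}. It measures how far the reduction in \cite{NR} can be simplified.

Sometimes the simplification is drastic. In linear programming the solution is rational in the data, and no parameter is left. The trust region problem, where $m=1$ and $d_0=d_1=2$, has about $n^2$ input coefficients. But its equation has degree $2n$, so at most $2n$ parameters survive.

Some parameters can be removed from every problem. One may change coordinates, replace the constraints by other generators of their ideal, and modify the objective by this ideal, by a constant and by a scalar factor. To count what is left, define $H(t)$ by
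\[
\sum_{t\geq0}H(t)T^t=\frac{(1-T^{d_1})\cdots(1-T^{d_m})}{(1-T)^{n+1}},
\]
and put
\begin{equation}\label{mu}
\mu=\sum_{i=0}^m H(d_i)-n(n+1)-\begin{cases}2&\text{if }d_0\geq2,\\ 3&\text{if }d_0=1.\end{cases}
\end{equation}
We call $\mu$ the {\it number of moduli}. A linear objective allows one extra, projective, change of coordinates.

The question of reducing parameters goes back to Kronecker and Klein. Its modern form is due to Buhler and Reichstein \cite{BR}, who showed that the general polynomial of degree $\delta$ needs at least $\lfloor\delta/2\rfloor$ parameters. That bound does not apply to \eqref{POP}, where $\delta$ is typically exponential in $n$ and the data have polynomial size. Farb and Wolfson \cite{FW} proposed the study of parameter reduction for enumerative problems, and Farb, Kisin and Wolfson \cite{FKW} proved that many congruence covers admit no reduction. In optimization, formula \eqref{delta} has analogues for semidefinite programs \cite{NRS}, nearest point problems \cite{DHOST} and multigraded problems \cite{Ro}. These concern the degree. We know of no earlier lower bound for the essential dimension of \eqref{POP}.

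In this paper we show that, from degree three on, the obvious reductions are almost the only ones. Fix the degrees, with $d=\max d_i\geq3$. For all sufficiently large $n$, the essential dimension lies between $\mu-(m+1)(n+1)^2$ and $\mu$, where $\mu$ has order $n^d$. It is exactly $\mu$ if all degrees but one are at most $d-2$. The lower bounds also hold for exact reformulations of \eqref{POP}, even when these are only required to work on an open set of convex instances (Corollary~\ref{cor:real}).

The lower bounds come from square root branching, by a form of the fixed point method of \cite{BR,RY}; see \cite{Bu} for a topological version. To reach $\mu$ in this way, we construct one instance at which $\mu$ branches of the discriminant meet transversally. This instance is infinitesimally rigid: every nontrivial first order deformation destroys one of its degenerate critical points. Like Chmutov's surfaces with many nodes \cite{Ch}, it is a sum of blocks whose critical values satisfy many additive relations. Our blocks share a few variables, and this coupling produces the rigidity.

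Section~2 contains the construction and the general formula. Section~3 treats unconstrained problems, problems with one constraint, and QCQP.

\section{A general formula for essential dimension}

Let $S_t$ be the space of complex polynomials of degree at most $t$ in $x$. Put $W=S_{d_0}\times\cdots\times S_{d_m}$ and $K=\C(W)$. For any tuple $g=(g_0,\ldots,g_m)$ of polynomials, write
\[
L_g(x,\lmd)=g_0+\lmd_1g_1+\cdots+\lmd_mg_m,\qquad \lmd_0=1.
\]
A critical point of $f\in W$ is a zero $p=(x,\lmd)$ of $\nabla L_f$. The critical equations can be solved for the linear coefficients of $f_0$ and the constant terms of $f_1,\ldots,f_m$. So the pairs $(f,p)$ form an irreducible variety. Its function field $E$ has degree $\delta$ over $K$, by \cite[Theorem~2.2]{NR}.

We write $D$ for directional derivatives. The critical value $v=f_0(x)$ satisfies
\begin{equation}\label{env}
D_gv=L_g(p)\qquad(g\in W).
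\end{equation}
Hence all $x_j$ and $\lmd_i$ are derivatives of $v$, and $E=K(v)$.

The essential dimension $\ed(E/K)$ is the least transcendence degree over $\C$ of a field $\C\subset K_0\subset K$ such that $E=K(y)$ for some $y$ whose minimal polynomial over $K$ has coefficients in $K_0$. Our lower bounds use only the weaker condition
\begin{equation}\label{weak}
E\subset K\cdot\overline{K_0},
\end{equation}
where $\overline{K_0}$ is the algebraic closure of $K_0$ in $\overline K$.

Call a critical point $p$ a {\it fold} if the kernel of the Hessian of $L_f$ at $p$ is a line $\C\eta$ and $D_\eta^3L_f(p)\neq0$. The fold {\it kills} a tuple $g$ if $D_\eta L_g(p)=0$. Let $\cK_f\subset W$ be the subspace killed by all folds of $f$.

\begin{prop}\label{prop:low}
If \eqref{weak} holds, then $\trdeg K_0\geq\codim\cK_f$ for every $f\in W$.
\end{prop}

\begin{proof}
At a fold, choose linear coordinates $(u,u')$ with $\partial/\partial u=\eta$. For $f'$ near $f$, solve $\partial L_{f'}/\partial u'=0$ for $u'$. By Weierstrass preparation, the remaining critical equation becomes
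\[
(u-b(f'))^2=\Delta(f').
\]
Here $\Delta(f)=0$, and $d\Delta$ at $f$ is a nonzero multiple of $g\mapsto D_\eta L_g(p)$. Let $N=\codim\cK_f$. Then there are local coordinates $\tau_1,\ldots,\tau_\nu$ on $W$, centered at $f$, whose first $N$ members are such functions $\Delta$.

Taylor expansion embeds $K$ in the algebraically closed field of Hahn series $\sum c_\gamma\tau^\gamma$, with exponents in the lexicographically ordered group $\Q^\nu$. For each $a\leq N$, some $K$-embedding of $E$ has an element $b_a(\tau)+\tau_a^{1/2}$ in its image, where $b_a$ is a power series. Since $K\cdot\overline{K_0}$ is normal over $K$, it contains all these elements.

The leading exponents of the nonzero elements of $\overline{K_0}$ form a $\Q$-subspace $\Gamma$. Elements with linearly independent leading exponents are algebraically independent, so $\dim\Gamma\leq\trdeg K_0$. Suppose $\dim\Gamma<N$. Reducing the lattice $\Gamma\cap\Z^\nu$ modulo $2$, we find $a\leq N$ such that the exponent of $\tau_a^{1/2}$ is not in $\Gamma+\Z^\nu$. Choose a character $\chi:\Q^\nu\to\C^*$ that is trivial on $\Gamma+\Z^\nu$ and equals $-1$ on this exponent.

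The automorphism $\tau^\gamma\mapsto\chi(\gamma)\tau^\gamma$ fixes $K$. So it acts on $\overline{K_0}$ with finite orbits, and $\overline{K_0}$ is spanned over $\C$ by eigenvectors. Their leading terms show that every eigenvalue is $1$. Thus the automorphism fixes $K\cdot\overline{K_0}$. But it moves $b_a+\tau_a^{1/2}$, a contradiction.
\end{proof}

Next we describe the trivial deformations. A linear map $\theta:S_1\to S_1$ acts as a derivation on $S_t=\mathrm{Sym}^tS_1$, by
\[
\theta h=\sum_j\theta(x_j)\,\partial_jh+\theta(1)\Big(th-\sum_jx_j\partial_jh\Big).
\]
Put $\theta f=(\theta f_0,\ldots,\theta f_m)\in W$. Then
\begin{equation}\label{theta}
L_{\theta f}=\mathcal V L_f+d_0\,\theta(1)f_0
\end{equation}
for a polynomial vector field $\mathcal V$ in $(x,\lmd)$. At a fold we have $D_\eta f_i=0$ for all $i$, and therefore
\begin{equation}\label{thetafold}
D_\eta L_{\theta f}(p)=d_0\,f_0(x)\,D_\eta\theta(1).
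\end{equation}
Let $I_t=\sum_{i\geq1}f_iS_{t-d_i}$. Call $\theta$ {\it allowed} if $\theta(1)\in\C$, or if $d_0=1$ and $\theta(1)\in\C+\C f_0$. Define
\[
T_f=\{\theta f:\theta\text{ allowed}\}+\C\,(1,0,\ldots,0)+I_{d_0}\times\cdots\times I_{d_m}.
\]
We have $T_f\subset\cK_f$. Taking $\theta=\mathrm{id}$ shows that $(f_0,0,\ldots,0)\in T_f$.

From now on $d=\max d_i\geq3$, and $\kappa$ is the least index with $d_\kappa=d$.

\begin{prop}\label{prop:up}
If $\ed(E/K)\geq5$, then $\ed(E/K)\leq\codim T_f$ for every $f\in W$.
\end{prop}

\begin{proof}
By semicontinuity we may take $f$ generic. Let $v_1,\ldots,v_\delta$ be the conjugates of $v=v_1$. For $g\in T_f$, equations \eqref{env} and \eqref{theta} give $D_gv_a=q(v_a)$, with one polynomial $q$ of degree at most two for all $a$. So the cross ratios of the $v_a$ have derivative zero along $T_f$. They generate a field $C$ with $\trdeg C\leq\codim T_f$. As $C$ is stable under the Galois group, it suffices to find $y\in C$ with $E=K(y)$.

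Consider triples $(f,p,p')$, where $p,p'$ are critical points with $x\neq x'$ and $\lmd_\kappa\lmd'_\kappa\neq0$. They form an irreducible variety. Indeed, after $p,p'$ and the $f_i$ with $i\neq\kappa$ are chosen, the remaining conditions prescribe part of the $1$-jets of $f_\kappa$ at $x$ and $x'$. These conditions are independent because $d\geq3$. For generic $f$, every pair of distinct critical points gives such a triple. So the Galois group is $2$-transitive, and every $y\in E\setminus K$ generates $E$.

For distinct $a,b,c$, let $\gamma_{abc}$ be the M\"obius map taking $v_a,v_b,v_c$ to $\infty,0,1$. The polynomial
\[
\Pi_a(T,T')=\prod_{b,c}\Big(T'-\prod_{j\neq a}\big(T-\gamma_{abc}(v_j)\big)\Big)
\]
has coefficients in $C\cap K(v_a)$. Suppose that $\Pi_1$ is defined over $K$. Then all $\Pi_a$ coincide. Comparing factors, we see that the M\"obius maps preserving $\{v_1,\ldots,v_\delta\}$ act transitively on this set. They form a finite group, which is conjugate in $\mathrm{PGL}_2(\overline K)$ to a subgroup of $\mathrm{PGL}_2(\C)$. So the $v_a$ generate a field of transcendence degree at most $4$, contrary to the hypothesis. Hence some coefficient of $\Pi_1$ serves as $y$.
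\end{proof}

We now construct an instance $f^*$ for which these two bounds are close or equal. Put $k=2m+d$ and $r=n-k$. Split the variables into $x_1,\ldots,x_r$ and
\[
z=\big((y_i,u_i)_{i\neq\kappa},\,w_1,\ldots,w_d\big)\in\C^k.
\]
Let $A$ be the space of affine functions of $z$. Fix a finite set $\cL\subset A$, with rational coefficients, such that
\begin{itemize}
\item[(a)] any $d$ members of $\cL$ have linearly independent $w$-parts;
\item[(b)] $\cL$ is a union of $d+2$ disjoint {\it classes}, and no nonzero form of degree at most $d+2$ on $A$ vanishes on a whole class.
\end{itemize}
A large general set has these properties. By (b), the $d$-th powers in each class span $\C[z]_{\leq d}$.

Give each index $j\leq r$ a {\it type} $\ell_j\in\cL$ and a sign $\eps_j=\pm1$, so that every combination occurs at least $M$ times. The number $M\geq d(2k+2)$ will be chosen independently of $n$, so this is possible for all large $n$. Define $P$ by
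\[
P'(T)=T(T-1)\cdots(T-d+2),\qquad P(0)=0,
\]
and note that $P(1)\neq0$. The instance is
\begin{equation}\label{inst}
f^*_\kappa=\sum_{j=1}^r\eps_j\,\ell_j^d\,P(x_j/\ell_j),\qquad
f_i^*=F_i:=y_i-u_i^{d_i}\quad(i\neq\kappa).
\end{equation}

Let $J=\{1,\ldots,m\}\setminus\{\kappa\}$. Let $Y\subset\C^k$ be the variety $F_i=0$, $i\in J$, and let $R$ be its coordinate ring. The degree of an element of $R$ is the least degree of a representative. By (a), any $d$ types can replace $w_1,\ldots,w_d$ as coordinates. Then $R$ is a polynomial ring in these types, with coefficients depending on the $y_i,u_i$, and the change preserves degrees.

Let $\fJ$ be the ideal generated by the $F_i$, $i\in J$, and by
\[
\partial_jf^*_\kappa=\eps_j\prod_{a=0}^{d-2}(x_j-a\ell_j),\qquad j\leq r.
\]
In a suitable graded order these generators have the coprime leading monomials $u_i^{d_i}$ and $x_j^{d-1}$, so they form a Gr\"obner basis. Modulo $\fJ$, each $h\in S_t$ has a unique normal form
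\[
\sum_{\alpha\in\{0,\ldots,d-2\}^r}h_\alpha x^\alpha,\qquad h_\alpha\in R,\quad\deg h_\alpha\leq t-|\alpha|.
\]
The {\it order} of $h$ is the largest size of the support of an $\alpha$ with $h_\alpha\neq0$. Elements of $\fJ$ have order $0$.

An {\it atom} is a pair $e=(j,a)$ with $j\leq r$ and $1\leq a\leq d-2$. Let $U$ be the complex vector space with the atoms as a basis. The support of a vector is the set of indices $j$ that occur in it. Define the linear map
\[
\rho:U\to\C[z]_{\leq d},\qquad\rho(j,a)=\eps_jP(a)\,\ell_j^d.
\]
A {\it configuration} is a sum of atoms with distinct indices, or equivalently a vector $\sigma\in\{0,\ldots,d-2\}^r$. Let $h^\sigma$ be the result of substituting $x_j=\sigma_j\ell_j$ in $h$. Thus $(f_\kappa^*)^\sigma=\rho(\sigma)$.

Suppose $h$ has order at most $s$. For atoms $e_q=(j_q,a_q)$ with distinct indices, put
\begin{equation}\label{bracket}
h[e_1,\ldots,e_s]=\sum_{\mathrm{supp}\,\alpha=\{j_1,\ldots,j_s\}}h_\alpha\prod_q(a_q\ell_{j_q})^{\alpha_{j_q}}\in R.
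\end{equation}
This is divisible by $\ell_{j_1}\cdots\ell_{j_s}$ and has degree at most $\deg h$. Extend it multilinearly to vectors with disjoint supports. For $s\geq1$, the Vandermonde determinant shows that $h$ has order less than $s$ exactly when all the elements \eqref{bracket} vanish. For configurations $\sigma_0,\ldots,\sigma_s$ with disjoint supports, we have in $R$
\begin{equation}\label{diff}
h[\sigma_1,\ldots,\sigma_s]=\sum_{B\subset\{1,\ldots,s\}}(-1)^{s-|B|}\,h^{\sigma_0+\sum_{q\in B}\sigma_q},
\end{equation}
because a monomial cancels on the right unless it involves each of $\sigma_1,\ldots,\sigma_s$.

Call $(z,\xi)\in Y\times\C^k$ {\it admissible} if $\xi\neq0$ and $D_\xi F_i(z)=0$ for all $i\neq\kappa$. For such a pair the map
\[
\pi:\C[z]_{\leq d}\to\C^{2k+1},\qquad\pi(\Phi)=\big(\Phi(z),\,\nabla\Phi(z),\,\nabla^2\Phi(z)\,\xi\big)
\]
is onto. Call $\omega\in U$ {\it null} at $(z,\xi)$ if $\pi\rho(\omega)=0$. A polynomial $h$ of order at most $s$ is {\it $s$-flat} if
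\[
D_\xi\,h[\omega_1,\ldots,\omega_s](z)=0
\]
for all admissible $(z,\xi)$ and all null vectors $\omega_1,\ldots,\omega_s$ with disjoint supports.

\begin{lemma}\label{lem:test}
The following holds for all $M$ above a bound independent of $n$. Let $\mathcal F$ be the set of folds of $f^*$ with $f^*_\kappa=0$. If $\kappa=0$, it may also be the set of folds with $f_0^*\neq0$. Suppose that $g\in S_d^{m+1}$ is killed by $\mathcal F$, and that every $g_i$ has order at most $s\leq d$.
\begin{itemize}
\item[(i)] If $s\geq1$, every $g_i$ is $s$-flat.
\item[(ii)] If $s=0$, then $g_1,\ldots,g_m\in\fJ$. Also $g_0\in\fJ+\C$ if $\kappa=0$, and $g_0\in\fJ+\C[F_0]$ if $\kappa\neq0$.
\end{itemize}
\end{lemma}

\begin{proof}
Write $G_i=g_i[\omega_1,\ldots,\omega_s]$. For admissible $(z,\xi)$ and null $\omega_q$ with disjoint supports, we shall prove
\begin{equation}\label{goal}
D_\xi G_i(z)=0\quad(i\geq0),\qquad G_i(z)=0\quad(i\geq1).
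\end{equation}
This gives (i). It also gives (ii), because the $F_i$ are part of a system of polynomial coordinates on $\C^k$.

{\it Step 1: finitely many tests suffice.} A {\it panel} is a set of indices containing each signed type exactly $2k+2$ times. A null vector is a linear combination of null vectors that each use at most $2k+2$ of its atoms. So we may assume that the $\omega_q$ are supported on disjoint panels. Identify these with one standard panel, and let $U_0$ be the span of its atoms.

The map $\pi\rho$ is onto on $U_0$. So the tuples $(z,\xi,\omega_1,\ldots,\omega_s)$ form a vector bundle over the variety of admissible pairs, which is an open subset of an affine space. Everything is defined over $\Q$. Hence the rational tuples with $\ell(z)\neq0$ for all $\ell\in\cL$ are Zariski dense.

Each equation in \eqref{goal} is a linear condition on an element of $\mathrm{Hom}(U_0^{\otimes s},R_{\leq d})$. This space has finite dimension and does not depend on $n$. So it suffices to prove \eqref{goal} for a finite list of such rational tuples, independent of $n$, and for every placement of the panels. Fix one tuple and one placement, and scale the $\omega_q$ to be integral. Below we use spare indices outside the panels. Their number depends only on the list, and this determines $M$.

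{\it Step 2: passing to configurations.} Suppose an atom $e$ has coefficient $c$ in $\omega_q$. On spare indices, take an atom $\bar e$ with $\rho(\bar e)=-\rho(e)$, and atoms $e_1,\ldots,e_{|c|}$ with $\rho(e_b)=\mathrm{sgn}(c)\rho(e)$. Then
\[
ce-\sum_be_b=\begin{cases}\sum_b\big((e+\bar e)-(e_b+\bar e)\big)&\text{if }c>0,\\ -\sum_b(e+e_b)&\text{if }c<0.\end{cases}
\]
Do this for all $e$ and $q$, with fresh indices each time. It writes $\omega_q$ as a linear combination of configurations $\sigma_q$ with $\rho(\sigma_q)\in\{0,\rho(\omega_q)\}$. So it suffices to prove \eqref{goal} for such $\sigma_1,\ldots,\sigma_s$.

{\it Step 3: folds in the variables $z$.} For $\Phi\in\C[z]_{\leq d}$ put
\[
L^\Phi=\lmd_\kappa\Phi+\sum_{i\neq\kappa}\lmd_iF_i.
\]
Take $(\lmd,\dot\lmd)\in\Q^{2m}$ with $\lmd_\kappa\neq0$. Require that $(z,\lmd)$ be a critical point of $L^\Phi$, with $(\xi,\dot\lmd)$ in the kernel of the Hessian. Require also $\Phi(z)=0$, or $\Phi(z)=1$ for the second choice of $\mathcal F$.

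These conditions just prescribe a rational value of $\pi(\Phi)$. Indeed, the critical equations fix $\nabla\Phi(z)$, which is then orthogonal to $\xi$, and the $z$-rows of the Hessian fix $\nabla^2\Phi(z)\xi$. The constraint gradients are independent. So the corank of the Hessian equals that of $\nabla_z^2L^\Phi$ on the tangent space of the constraints. We may add to $\Phi$ any quadratic form centered at $z$ with $\xi$ in its kernel, and any cubic form centered at $z$. Therefore $(z,\lmd)$ is a fold for all $\Phi$ in a nonempty Zariski open subset of this fiber of $\pi$.

Choose finitely many $(\lmd,\dot\lmd)$ such that the vectors $(1,\lmd,\dot\lmd)$ span $\C^{2m+1}$, and a rational $\Phi$ for each. After multiplication by a common positive integer, these $\Phi$ lie in the lattice $\Lambda=\sum_{\ell\in\cL}\Z P(1)\ell^d$. This changes all the $(\lmd,\dot\lmd)$ by one invertible diagonal matrix, so the spanning property persists. Now $\Lambda\cap\ker\pi$ is Zariski dense in $\ker\pi$. Adding a suitable element of it to $\Phi$, we arrange that all the polynomials
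\[
\Phi+\sum_{q\in B}\rho(\omega_q),\qquad B\subset\{1,\ldots,s\},
\]
give folds. Finally, write $\Phi=\rho(\sigma_0)$ for a configuration $\sigma_0$ on further spare indices.

{\it Step 4: folds of $f^*$.} Let $\sigma=\sigma_0+\sum_{q\in B}\sigma_q$. Introduce local coordinates $\zeta_j$ by $x_j=(\sigma_j+\zeta_j)\ell_j$. Since $\sigma_j$ is a simple root of $P'$,
\[
L_{f^*}=L^{\rho(\sigma)}+\sum_j(\text{unit})\cdot\zeta_j^2.
\]
So the fold of Step~3 gives a fold in $\mathcal F$, with kernel tangent to $\zeta=0$. It kills $g$, that is,
\[
\sum_{i\geq0}\lmd_iD_\xi g_i^\sigma(z)+\sum_{i\geq1}\dot\lmd_ig_i^\sigma(z)=0.
\]
Take the alternating sum \eqref{diff}, whose left side does not depend on $\sigma_0$. Letting $(\lmd,\dot\lmd)$ run through the spanning set gives \eqref{goal}.
\end{proof}

For an arbitrary linear map $\theta:S_1\to S_1$, put
\[
g_\theta=\begin{cases}\theta f^*&\text{if }\kappa=0,\\ \theta f^*-(d_0\,\theta(1)F_0,0,\ldots,0)&\text{if }\kappa\neq0.\end{cases}
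\]
This lies in $S_d^{m+1}$. By \eqref{thetafold}, it is killed by all folds with $f_\kappa^*=0$. Its $\kappa$-th component satisfies
\begin{equation}\label{model}
(\theta f^*_\kappa)^\sigma=d\sum_j\eps_jP(\sigma_j)\,\ell_j^{d-1}\,\theta(\ell_j)^\sigma.
\end{equation}
Among the maps $\theta$ that vanish on $x_1,\ldots,x_r$, let $\Theta_1$ consist of those with $\theta(A)\subset A$, and $\Theta_2$ of those with $\theta(A)\subset\langle x_1,\ldots,x_r\rangle$. For $\theta\in\Theta_s$, the $\kappa$-th component of $g_\theta$ has order at most $s$, and the others have order less than $s$. So $\theta f_\kappa^*$ is $s$-flat by Lemma~\ref{lem:test}. Up to lower order, there are no other flat polynomials.

\begin{lemma}\label{lem:flat}
Let $h\in S_t$ be $s$-flat, where $t\leq d$ and $1\leq s\leq d$.
\begin{itemize}
\item[(i)] If $s\geq3$, then $h$ has order less than $s$.
\item[(ii)] If $s=2$, then $h-\theta f^*_\kappa$ has order at most $1$ for some $\theta\in\Theta_2$. If $t<d$, one can take $\theta=0$.
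\item[(iii)] If $s=1$, then $h-\theta f^*_\kappa$ has order $0$ for some $\theta\in\Theta_1$. One can take $\theta(A)\subset\C$ if $t=d-1$, and $\theta=0$ if $t<d-1$.
\end{itemize}
\end{lemma}

\begin{proof}
Let $e_1,\ldots,e_\nu$ be atoms of types $l_1,\ldots,l_\nu$, where $\nu\geq1$, and let $\omega_{\nu+1},\ldots,\omega_s\in\ker\rho$. Suppose that the supports are disjoint and together contain at most $d$ indices of each type. We claim that
\begin{equation}\label{ideal}
G:=h[e_1,\ldots,e_\nu,\omega_{\nu+1},\ldots,\omega_s]\in(l_1^{d-1},\ldots,l_\nu^{d-1}).
\end{equation}

Take the distinct $l_q$ among the coordinates, let $\ell$ be one of them, and put $\xi=\partial/\partial\ell$. This constant vector is admissible at every $z\in Y$. As functions of $z$, the entries of $\pi\rho(e_q)$ lie in
\[
\mathfrak b=(\ell^{d-2},l_1^{d-1},\ldots,l_\nu^{d-1}).
\]
By translation, $\pi$ has a right inverse that is polynomial in $z$. So there are vectors $\phi_q(z)$, on disjoint sets of unused indices and with entries in $\mathfrak b$, such that $e_q-\phi_q(z)$ is null at $(z,\xi)$. Expanding the flatness condition gives $\partial G/\partial\ell\in\mathfrak b$. This holds for each $\ell$. So $G$ contains no nonconstant monomial in the $l_q$ whose exponents are all at most $d-2$. As $l_1$ divides $G$, the claim follows.

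We shall also use a replacement rule. Suppose $s\geq2$, and $h[e_1,\ldots,e_s]=0$ whenever the atoms are not all of one type. Then it also vanishes when they all have one type $\ell$. To see this, choose $\phi_q$ with $\rho(\phi_q)=\rho(e_q)$, using types from $s$ different classes that avoid $\ell$. Then
\[
h[e_1,\ldots,e_s]=h[e_1-\phi_1,\ldots,e_s-\phi_s].
\]
The left side is divisible by $\ell$. The right side is annihilated by $\partial/\partial\ell$, by flatness. So both are zero.

(i) Let $G=h[e_1,\ldots,e_s]$. It has degree at most $d$, is divisible by $l_1\cdots l_s$, and satisfies \eqref{ideal}. So it vanishes unless at least $s-1$ of the types coincide. Suppose that $e_1,\ldots,e_{s-1}$ have type $\ell$, and $e_s$ has type $\ell'\neq\ell$. Choose $\phi_1,\ldots,\phi_{s-1}$ as above, from classes that avoid $\ell$ and $\ell'$, with one index per type. Then
\[
G=h[e_1-\phi_1,\ldots,e_{s-1}-\phi_{s-1},e_s],
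\]
since in every other term of the expansion two types occur exactly once, and $s\geq3$. By \eqref{ideal}, $\ell'^{\,d-1}$ divides $G$. So does $\ell^2$, and hence $G=0$. The replacement rule finishes this case.

(ii) For atoms $e=(j,a)$ and $e'=(j',a')$ of types $\ell\neq\ell'$, \eqref{ideal} gives
\[
h[e,e']=c(e,e')\,\ell\,\ell'^{\,d-1}+c(e',e)\,\ell'\ell^{d-1}.
\]
The coefficients are constants, and they vanish if $t<d$. By \eqref{bracket}, $c(e,e')=a\,c((j,1),e')$.

Fix $e$. Take $z\in Y$ at which $\ell$ is the only type that vanishes, and a $w$-direction $\xi$ with $D_\xi\ell=1$. Since $d\geq3$, the atom $e$ is null at $(z,\xi)$. So on the span of the atoms of other types, the functional
\[
e'\mapsto D_\xi h[e,e'](z)=c(e,e')\,\ell'(z)^{d-1}
\]
factors through $\pi\rho$. Each entry of $\pi(\ell'^{\,d})$ is $\ell'(z)^{d-2}$ times a quadratic form in $\ell'$. Hence
\[
c(e,e')\,\ell'(z)=\eps_{j'}P(a')\,Q_z(\ell')
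\]
for a quadratic form $Q_z$ on $A$.

For a second such point $\tilde z$, we get $\ell'(\tilde z)Q_z(\ell')=\ell'(z)Q_{\tilde z}(\ell')$ on $\cL\setminus\{\ell\}$. By (b) this is an identity on $A$. So $Q_z(\ell')$ is divisible by the linear form $\ell'(z)$, and
\[
c(e,e')=a\,\eps_{j'}P(a')\,\gamma_j(\ell')
\]
with $\gamma_j$ linear. Define $\theta\in\Theta_2$ by $\theta(l)=\frac1d\sum_j\gamma_j(l)x_j$. By \eqref{model}, the bracket of $h-\theta f_\kappa^*$ vanishes on atoms of different types. Now apply the replacement rule.

(iii) For $e=(j,a)$ of type $\ell$, \eqref{ideal} gives $h[e]=\ell^{d-1}b_e$, with $b_e\in A$ of degree at most $t-d+1$. Take a general $z\in Y$ and a general $w$-direction $\xi$. As in (ii), flatness gives a quadratic form $Q_z$ with
\[
(d-1)(D_\xi\ell)\,b_e(z)+\ell(z)\,D_\xi b_e=\eps_jP(a)\,Q_z(\ell)
\]
for all atoms. Subtracting this from the same equation at $z+\xi$ gives
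\[
d\,(D_\xi\ell)(D_\xi b_e)=\eps_jP(a)\,(Q_{z+\xi}-Q_z)(\ell).
\]
Eliminating $D_\xi b_e$, we get $(D_\xi\ell)^2\,b_e(z)=\eps_jP(a)\,C_\xi(\ell)$ for a cubic form $C_\xi$.

For a second direction $\xi'$, we have $(D_{\xi'}\ell)^2C_\xi=(D_\xi\ell)^2C_{\xi'}$ on $\cL$. Since $5\leq d+2$, this holds on $A$. So $(D_\xi\ell)^2$ divides $C_\xi$, and $b_e(z)$ is $\eps_jP(a)$ times a linear form in $\ell$. Apply this at $k+1$ affinely independent points of $Y$. We obtain $b_e=d\,\eps_jP(a)\,\theta(\ell)$ for a linear map $\theta:A\to A$. Now \eqref{model} and the degree bound on $b_e$ give (iii).
\end{proof}

\begin{theorem}\label{main}
Fix $m\geq0$ and degrees $d_0\geq1$, $d_1,\ldots,d_m\geq2$ with $d=\max d_i\geq3$. For all sufficiently large $n$, the essential dimension of \eqref{POP} satisfies
\[
\mu-(m+1)(n+1)^2\ \leq\ \ed(E/K)\ \leq\ \mu,
\]
with $\mu$ as in \eqref{mu}. If all degrees but one are at most $d-2$, then
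\[
\ed(E/K)=\mu.
\]
In both cases, the lower bound holds for $\trdeg K_0$ whenever $K_0$ satisfies \eqref{weak}.
\end{theorem}

\begin{proof}
Write $T=T_{f^*}$ and $\cK=\cK_{f^*}$. The constraints of $f^*$ have coprime leading monomials, so $\dim S_t/I_t=H(t)$.

{\it We first show that $\codim T=\mu$.} The pairs $(\theta,b)$, with $\theta$ allowed and $b\in\C$, form a space of dimension $\sum H(d_i)-\mu$. So we must show that
\[
\theta f^*+(b,0,\ldots,0)\in I_{d_0}\times\cdots\times I_{d_m}
\]
forces $\theta=0$ and $b=0$. The $\kappa$-th component gives a scalar $c$, zero if $\kappa=0$, such that $\theta'=\theta-c\cdot\mathrm{id}$ makes $\theta'f_\kappa^*$ constant modulo the $F_i$, $i\in J$. In \eqref{model}, second differences on atoms of different types give $\theta'(A)\subset A$. First differences then give $\theta'(A)=0$, and the constant is zero. Thus
\[
\sum_{j\leq r}\theta'(x_j)\,\partial_jf^*_\kappa=0\quad\text{in }R[x_1,\ldots,x_r].
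\]
Substituting $0$ or $\ell_{j'}$ for each $x_{j'}$ with $j'\neq j$ gives $\theta'(x_j)=0$. So $\theta=c\cdot\mathrm{id}$, and the $0$-th component gives $c=b=0$.

{\it Next we bound $\dim\cK$ in general.} Filter $\cK$ by the largest order of a component, and apply Lemmas~\ref{lem:test} and~\ref{lem:flat}. Put $n_i=\dim S_{d_i-d+1}$, which is $n+1$, $1$ or $0$.
\begin{itemize}
\item Orders $s\geq3$ contribute nothing.
\item Orders $2$ and $1$ together contribute at most $(k+1)n_i$ in the $i$-th component.
\item Order $0$ contributes at most $2$ modulo $\fJ$.
\item The Gr\"obner basis gives $\dim(\fJ\cap S_{d_i})\leq\dim I_{d_i}+rn_i$.
\end{itemize}
Therefore
\[
\codim\cK\geq\sum_iH(d_i)-(n+1)\sum_in_i-2\geq\mu-(m+1)(n+1)^2.
\]
This exceeds $4$ for large $n$. So Propositions~\ref{prop:low} and~\ref{prop:up} give the two inequalities.

{\it Finally, assume $d_i\leq d-2$ for $i\neq\kappa$.} It remains to prove that $\cK=T$. Note first that $W\cap\fJ^{m+1}\subset T$. Indeed, the generators $\partial_jf_\kappa^*$ can now occur only in the $\kappa$-th component, and their multiples there come from maps $\theta$ with $\theta(A)=0$.

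Let $g\in\cK$. By the two lemmas, $g_\kappa$ has order at most $2$, and the other components have order at most $1$. For a suitable $\theta\in\Theta_2$, all components of $g'=g-g_\theta$ have order at most $1$, and so they are $1$-flat. For $i\in J$, Lemma~\ref{lem:flat}(iii) shows that $g_i'$ has order $0$.

If $\kappa\neq0$, the same holds for $g_0'$. To see this, write $g_0'=h+\sum_{j\leq r}c_jx_jF_0$ with $h\in S_{d_0}$. By \eqref{ideal}, $g'_0[(j,1)]$ is divisible by $\ell_j^2$. Its coefficient of $\ell_j$ is $c_jF_0$ plus terms of lower degree. So all $c_j$ vanish, and Lemma~\ref{lem:flat}(iii) applies with $t=d_0$.

Subtracting a further $g_\theta$ with $\theta\in\Theta_1$, we reach order $0$. By Lemma~\ref{lem:test}(ii),
\[
g\equiv g_\theta+(\psi,0,\ldots,0)\pmod{\fJ}
\]
for some $\theta$, where $\psi\in\C$ if $\kappa=0$ and $\psi\in\C[F_0]$ otherwise.

Suppose $\kappa\neq0$. The polynomial $\psi-d_0\theta(1)F_0$ is in normal form and is congruent to an element of $S_{d_0}$. So it has degree at most $d_0$. Write $\psi=\psi_0+F_0\psi_1$ with $\psi_0\in\C$ and $\psi_1\in\C[F_0]$. Then $\psi_1-d_0\theta(1)$ is constant. Hence $\theta$ is allowed, and $\psi-d_0\theta(1)F_0\in\C+\C F_0$. So $g\in T$.

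Suppose $\kappa=0$. Then $g-\theta f^*\in T$, so $\theta f^*\in\cK$. By \eqref{thetafold}, all folds with $f_0^*\neq0$ kill $(\theta(1),0,\ldots,0)$. Apply the two lemmas with this second choice of $\mathcal F$. Since $\deg\theta(1)\leq1<d-1$, they show that $\theta(1)$ is constant. Again $g\in T$.
\end{proof}

\begin{remark}
We have not estimated the threshold for $n$. When a second degree is at least $d-1$, the instance \eqref{inst} cannot give equality, because the folds used above do not detect multiples of $\partial_jf_\kappa^*$ in that component. We do not know whether $\ed(E/K)=\mu$ in those cases. Also, the theorem concerns solution in one algebraic step. Towers of such steps are measured by the resolvent degree \cite{FW,RS}, for which we claim no lower bound.
\end{remark}

The lower bounds have a local and real form. Let $\Omega$ be a nonempty open set of real instances. A {\it reformulation with $N$ parameters} on $\Omega$ consists of a rational map $\varphi:\Omega\to\R^N$, a semialgebraic map $y$ on $\varphi(\Omega)$, and a rational function $\Psi$, such that
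\[
\Psi\big(f,\,y(\varphi(f))\big)
\]
is a critical value of $f$ for all $f\in\Omega$. Here $\varphi(f)$ is the data of an auxiliary problem, and $y$ is its solution. The auxiliary problem may be a semidefinite program, or a polynomial program in any number of variables. The final step $\Psi$ has access to all the original data.

\begin{corollary}\label{cor:real}
Every reformulation has $N\geq\codim\cK_f$ for all $f\in W$. In particular, under the hypotheses of Theorem~\ref{main}, its lower bounds hold for $N$.
\end{corollary}

\begin{proof}
Shrink $\Omega$ to a ball on which $y\circ\varphi$ is analytic. The image of $(\varphi,y\circ\varphi)$ is semialgebraic and has the same dimension as the image of $\varphi$. So the components of $y\circ\varphi$ are algebraic over $K_0=\C(\varphi)$. The function $\Psi(f,y(\varphi(f)))$ is a conjugate of $v$, and $E=K(v)$. Hence \eqref{weak} holds, and Proposition~\ref{prop:low} applies.
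\end{proof}

This applies to the optimal value of a problem with inequalities, on any open set where the active set is constant. One fixes the inactive constraints and uses the degrees of the active ones. In particular, the bounds hold on open sets of convex problems.

\section{Some special cases}

We now evaluate \eqref{mu} in three cases where Theorem~\ref{main} is exact. Then we turn to quadratic problems, which it does not cover.

\subsection{Unconstrained optimization}

Let $m=0$ and $d_0=d\geq3$. The algebraic degree is $(d-1)^n$. For large $n$, the essential dimension is
\[
\binom{n+d}{d}-n^2-n-2.
\]
Affine changes of the variables and of the value remove $n^2+n+2$ coefficients, and no Tschirnhaus transformation removes another one. The degree alone cannot detect this, since a sum of $n$ univariate polynomials has only $O(n)$ coefficients and already has $(d-1)^n$ critical points.

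\subsection{Optimization with one constraint}

For a linear objective on a hypersurface of degree $d\geq3$, the algebraic degree is $d(d-1)^{n-1}$. For large $n$, the essential dimension is
\[
\binom{n+d}{d}-n^2-3.
\]
This is also the problem of finding a singular member of a general pencil of hyperplane sections of a general hypersurface.

For an objective of degree $d\geq4$ on a quadric, such as an ellipsoid, the essential dimension for large $n$ is
\[
\binom{n+d}{d}-\binom{n+d-2}{d-2}-\binom n2-2.
\]

\subsection{Quadratically constrained quadratic programming}

Let all degrees equal two, so that $\delta=2^m\binom nm$. We saw that for $m=1$ the data collapse to at most $2n$ parameters. Three constraints already prevent this.

\begin{prop}
Let $d_0=\cdots=d_m=2$ and $3\leq m<n$. Then
\[
(m-2)\binom{n-m+2}{2}\ \leq\ \ed(E/K)\ \leq\ (m+1)\binom{n+2}{2}.
\]
In particular, $\ed(E/K)$ has order $mn^2$ for $3\leq m\leq n/2$. The lower bound also holds for the number of parameters of any reformulation.
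\end{prop}

\begin{proof}
The upper bound is $\dim W$. For the lower bound, put $q=n-m+1$ and use variables $x_1,\ldots,x_q,w,y_3,\ldots,y_m$. For a large number $Z$, take
\begin{gather*}
f_0=\sum_jj^2x_j^2+w+\sum_{i\geq3}(a_iy_i+b_iy_i^2),\\
f_1=\sum_jx_j^2-1,\qquad f_2=\sum_jjx_j^2,\qquad f_i=y_i(w-iZ)-1\quad(i\geq3).
\end{gather*}
The Lagrangian is the sum of a function of $(x,\lmd_1,\lmd_2)$ and a function of the other variables.

For each $j<l$, the first summand has four critical points supported on $\{j,l\}$, given by
\[
x_j^2=\frac{l}{l-j},\qquad x_l^2=\frac{j}{j-l},\qquad\lmd_1=jl,\qquad\lmd_2=-j-l.
\]
They are nondegenerate, because the Hessian on the tangent space is diagonal with entries $2(t-j)(t-l)$, $t\neq j,l$. Let $V$ be the span of the monomials $x_j$ and $x_jx_l$, $j<l$. Varying the signs shows that no nonzero element of $V$ vanishes at all these points.

In the second summand we eliminate $y_i=1/(w-iZ)$ and $\lmd_i=-(a_iy_i+2b_iy_i^2)$. This leaves
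\[
\phi(w)=w+\sum_{i\geq3}(a_iy_i+b_iy_i^2).
\]
Impose $\phi'=\phi''=0$ at the points $w=iZ+1$, $3\leq i\leq m$. This is a square linear system in the $a_i,b_i$. As $Z\to\infty$, it tends to the nonsingular system $a_i+2b_i=1$, $2a_i+6b_i=0$. So $(a_i,b_i)\to(3,-1)$, and $\phi'''\to6$ at each of the points. For large $Z$ we obtain $m-2$ folds. Normalize their kernel vectors by $\dot w=1$. Then $\dot\lmd_i=(a_i+4b_iy_i)y_i^2$, and the square matrix of these values tends to minus the identity. So it is invertible.

A critical point $x$ above, together with one of these folds, is a fold of $f$. It kills a tuple $g=(0,0,0,g_3,\ldots,g_m)$ with $g_i\in V$ exactly when $\sum_i\dot\lmd_ig_i(x)=0$. Hence no nonzero tuple of this form lies in $\cK_f$, and
\[
\codim\cK_f\geq(m-2)\dim V=(m-2)\binom{q+1}{2}.
\]
Proposition~\ref{prop:low} and Corollary~\ref{cor:real} complete the proof.
\end{proof}

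This argument gives nothing for $m=2$. We leave open whether two quadratic constraints already force order $n^2$.

\end{document}
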